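# How Much Can Pooling over Discrete Covariates Shorten Confidence Bands?

Claude

*Autonomous unpublished manuscript*

SUMMARY

A regression with one continuous covariate and several discrete ones defines a curve in each of $M$ cells. We determine, up to constant factors, how narrow confidence bands can be when the curves lie within distance $\Delta$ of one another, but coverage must hold whether or not they do. The responses are bounded and missing at random, the curves have known Hölder smoothness $\beta$, and every cell has a regular design with of order $N$ expected complete cases. If each curve must be covered with a prescribed probability, neither imputation nor pooling improves the single-cell rate. If the probability of covering the whole curve is averaged over cells, pooling nearly equal curves gains a power of $N$ once $M$ exceeds $N^{1/(2\beta+1)}$ by a power of $N$. The optimal width at $\Delta=0$ is then of order $(MN^2)^{-\beta/(4\beta+3)}$. As $\Delta$ grows, the rate passes through infinitely many plateaus, one for each even integer. A single band, built from the complete cases, attains the lower bound for all $\Delta$ without logarithmic loss.

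Keywords: Average Coverage; Confidence Bands; Discrete Covariates; Minimax Lower Bound; Missing Values.

## 1 Introduction

Discrete covariates divide a sample into cells, many of which may be small. The kernel of Aitchison and Aitken (1976) lets a cell borrow observations from the others. Chen and Tang (2011) combine it with imputation of responses that are missing at random. For a fixed number of cells, they find that imputation lowers the leading variance constant, while borrowing lowers the variance at second order. They also give a simultaneous confidence band for the curve in each cell, and they analyze census data with 112 post-strata. Their work leads one to ask how much narrower such bands could be made by the best possible use of the other cells and of the incomplete cases.

For one curve, a band that is valid over a Hölder class cannot shrink at a faster rate when the curve is simple; see Low (1997), Genovese and Wasserman (2008) and Hoffmann and Nickl (2011). One remedy is to cover the curve only at most points (Wahba, 1983; Cai, Low, and Ma, 2014). For many scalar parameters, the corresponding remedy is coverage on average over the parameters (Morris, 1983). Armstrong, Kolesár, and Plagborg-Møller (2022), the work closest to ours, obtain such coverage for normal means from estimated second and fourth moments. Yu and Hoff (2018) keep coverage for every group and shorten the intervals by a constant factor. To our knowledge, the optimal width has not been determined when *entire curves* are to be covered, on average over cells.

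We solve this problem up to constants for bounded responses, one continuous covariate, known smoothness, and cells of comparable size with regular designs. The lower bound applies to every procedure, including those that know the covariate distribution and the missing propensity. It is matched by a band that does not know how similar the curves are. Both bounds hold in finite samples, uniformly in the number of cells, their size and their heterogeneity. For scalar parameters, Chebyshev's inequality turns a second moment of order $\Delta^2$ into an interval of length of order $\Delta$. Curves behave differently, because a cell can depart from the others on a short interval. As a result, every even moment determines the rate for some range of $\Delta$.

Section 2 gives the model and the coverage criteria, and Section 3 constructs the band. The lower and upper bounds are in Section 4, and Section 5 works out an example. The Appendix contains the assumptions and complete proofs.

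## 2 Confidence Bands with Mixed Covariates and Missing Values

Let $(X_i,Z_i,\delta_i,Y_i)$, $i=1,\dots,n$, be independent and identically distributed, with $n\ge4$. Here $X_i=(X_i^c,X_i^u)$, where $X_i^c\in[0,1)$ is continuous and $X_i^u\in\{1,\dots,M\}$ labels the cell formed by the discrete covariates. We observe $(X_i,Z_i,\delta_i,\delta_iY_i)$, with $\delta_i\in\{0,1\}$. As in Chen and Tang (2011), the response is missing at random given $(X,Z)$, and the auxiliary variable $Z$ does not affect its conditional mean. We take $|Y|\le1$. The targets are the curves
$$m_u(t)=E\{Y\mid X=(t,u)\},\qquad u=1,\dots,M.$$
Each belongs to the Hölder class $\Sigma(\beta,L)$ of functions with $|f^{(\ell)}(t)-f^{(\ell)}(t')|\le L|t-t'|^{\beta-\ell}$, where $\ell=\lceil\beta\rceil-1$.

Let $\tilde w(t,u)$ be the density of $X$ multiplied by $P\{\delta=1\mid X=(t,u)\}$. We assume that, for known $N>0$ and $\kappa\ge1$, the functions
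$$g_u(t)=n\tilde w(t,u)/N \tag{2.1}$$
take values in $[1,\kappa]$ and are Hölder continuous of order $1/2$. Each cell therefore has between $N$ and $\kappa N$ expected complete cases, and $MN\le n$. The response rate may be arbitrarily small, and $N$ may be less than one.

We call the law of $(X,Z,\delta)$ the design. For a fixed design, let $\mathcal P$ be the set of laws just described, and let $\mathcal P(\Delta)$ be the subset on which
$$\max_{u,v}\|m_u-m_v\|_\infty\le\Delta .$$

A band $B$ assigns a data-dependent interval $B_u(t)$ to every $(t,u)$. Its coverage probability in cell $u$ and its mean width, assumed well defined, are
$$p_u=P\{m_u(t)\in B_u(t)\text{ for all }t\},\qquad |B|=\frac1M\sum_{u=1}^M\int_0^1\operatorname{length}\{B_u(t)\}\,dt .$$
Fix $\alpha\in(0,1)$. The band is *cellwise honest* if $\min_up_u\ge1-\alpha$ throughout $\mathcal P$. It is *honest on average* if
$$\frac1M\sum_{u=1}^Mp_u\ge1-\alpha\quad\text{throughout }\mathcal P. \tag{2.2}$$
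Under (2.2), a randomly selected cell has its whole curve covered with probability at least $1-\alpha$. Both criteria require coverage over all of $\mathcal P$, so any similarity between the curves has to be established from the data.

## 3 Incorporating Information from Other Cells

Following the sample-splitting approach of Robins and van der Vaart (2006), we fit a pooled curve on half of the sample and check it on the other half.

Let $\phi$ be the vector of orthonormal polynomials of degrees $0,\dots,\ell$ on $[0,1]$, and put $\Phi=\sup|\phi|$, where $|\cdot|$ is the Euclidean norm. For a dyadic $h\in\{1,1/2,1/4,\dots\}$, divide $[0,1)$ into intervals $I=[t_I,t_I+h)$, and set $\phi_I(t)=\phi\{(t-t_I)/h\}1\{t\in I\}$. Let $n_0=\lfloor n/2\rfloor$. For a set $\mathcal G$ of cells, let $\hat\gamma_I$ be the minimizer of smallest norm of
$$\Big|\sum_{i\le n_0}\delta_i1\{X_i^u\in\mathcal G\}\,\phi_I(X_i^c)\{Y_i-\gamma^T\phi_I(X_i^c)\}\Big|\quad\text{over }|\gamma|\le\kappa. \tag{3.1}$$
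The fitted curve is $\sum_I\hat\gamma_I^T\phi_I$. We denote it by $\hat m_h$ when $\mathcal G$ contains all cells, and by $\hat m_{h,u}$ when $\mathcal G=\{u\}$. These choices correspond to the two extreme bandwidths of the discrete kernel.

For each even $q$ with $2\le q\le n/2$, take disjoint blocks $\mathcal I_1,\dots,\mathcal I_q$ of size $n_q=\lfloor n/(2q)\rfloor$ from the remaining observations. Let $\hat\theta_k$ be the vector of dimension $D=(\ell+1)M/h$ that stacks, over all $(u,I)$, the local residual sums
$$\frac{n}{n_qNh}\sum_{i\in\mathcal I_k}\delta_i1\{X_i^u=u\}\,\phi_I(X_i^c)\{Y_i-\hat m_h(X_i^c)\}. \tag{3.2}$$
With $\tau^2=4\kappa(1+\kappa\Phi)^2q/(Nh)$, define
$$S_{h,q}=\Big\{\Big(\sum_{b=1}^D\prod_{k=1}^q\hat\theta_{kb}\Big)^2+\sum_{b=1}^D\prod_{k=1}^q(\hat\theta_{kb}^2+\tau^2)\Big\}^{1/(2q)}. \tag{3.3}$$
The first sum is the familiar unbiased estimator of a sum of $q$th powers from independent copies. The second is added so that a fixed multiple of $S_{h,q}$ is an upper confidence bound for the $\ell_q$ norm of the mean vector, uniformly in $q$.

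Call $h$ *accepted* if
$$\min_qM^{-1/q}S_{h,q}\le A_0h^\beta,$$
and *rejected* otherwise. Examine $h=1/2,1/4,\dots$ in this order, stop at the first rejection, and let $\hat h$ be twice the rejected value. The search terminates because $S_{h,q}\ge\tau$. This is the fixed-sequence device of multiple testing, and it avoids a penalty for examining many bandwidths.

Finally, let
$$r_N=\min\Big[1,\{\log(e+N)/N\}^{\beta/(2\beta+1)}\Big]$$
be the usual single-cell rate, and let $h_*$ be the largest dyadic number with $h_*^\beta\le r_N$. The proposed band is
$$\hat B_u(t)=\begin{cases}\hat m_{\hat h}(t)\pm A\hat h^\beta,&\hat h^\beta<r_N,\\[2pt] \hat m_{h_*,u}(t)\pm Ar_N,&\text{otherwise.}\end{cases} \tag{3.4}$$
The constants $A_0$ and $A$ are chosen in the Appendix.

## 4 Main Results

### 4.1 The Optimal Width

For $q=2,4,6,\dots$, define
$$\rho_q=\Big(\frac{q}{NM^{1/q}}\Big)^{\beta/(2\beta+1+1/q)},\qquad d_q=\Delta^{q\beta/(q\beta+1)}, \tag{4.1}$$
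and let
$$R(\Delta)=\min\Big\{r_N,\ \inf_{q=2,4,\dots}\max(\rho_q,d_q)\Big\}. \tag{4.2}$$
Unless stated otherwise, the positive constants $c$ and $C$, and those implicit in $\asymp$, depend only on $(\alpha,\beta,L,\kappa)$.

**Theorem 1** *Consider the model of Section 2, specified by C.1–C.3 in the Appendix, with any fixed design.*

*(a) For every $\Delta\ge0$, every band that is honest on average satisfies*
$$\sup_{P\in\mathcal P(\Delta)}E|B|\ge cR(\Delta).$$

*(b) Every cellwise honest band satisfies $\sup_{P\in\mathcal P(0)}E|B|\ge cr_N$, whatever the value of $M$.*

*The band may use the incomplete cases and the $Z_i$, and may depend on the design and on $\Delta$. Both conclusions remain true if the model is restricted to responses in $\{-1,1\}$.*

**Theorem 2** *Under C.1–C.3, there are $A_0$ and $A$, depending only on $(\alpha,\beta,L,\kappa)$, such that the band (3.4) is honest on average and*
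$$\sup_{P\in\mathcal P(\Delta)}E|\hat B|\le CR(\Delta)\qquad\text{for all }\Delta\ge0 .$$
*The band $\hat m_{h_*,u}\pm Ar_N$ is cellwise honest.*

Part (b) of Theorem 1 is the phenomenon of Low (1997) in the present model and is included for comparison. The main result is part (a) together with Theorem 2.

Formula (4.2) can be read as follows. A band of width of order $h^\beta$ can miss a curve because of a single bump of height of order $h^\beta$ and length $h$. If a fixed share of the cells have such a bump, the average $q$th power of the departures, over all $M/h$ pairs of a cell and an interval, is about $h^{q\beta+1}$. Heterogeneity of size $\Delta$ can contribute $\Delta^q$ to this average, and the sampling error is about $\{q/(Nh)\}^{q/2}(h/M)^{1/2}$. The bumps can be ruled out when they dominate both terms, which gives $h^\beta\gtrsim\max(\rho_q,d_q)$. Theorem 1 shows that no other feature of the data gives a better order than the best even moment or the single-cell band.

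### 4.2 Effects of the Number of Cells and of Heterogeneity

**Corollary 1** *Under C.1–C.3, the minimax expected width over $\mathcal P(0)$, among bands that are honest on average, is of order*
$$R(0)\asymp\begin{cases}\Big\{\dfrac1N\log\dfrac{eN}{M^{2\beta+1}}\Big\}^{\beta/(2\beta+1)},&M^{2\beta+1}\le N,\\[10pt] \min\big\{1,(MN^2)^{-\beta/(4\beta+3)}\big\},&M^{2\beta+1}\ge N.\end{cases}$$

Remark 1. Suppose that $M\le N^\mu$ for a fixed $\mu<1/(2\beta+1)$, as happens for large $N$ in the fixed-cell setting of Chen and Tang (2011). Then $R(\Delta)$ is of order $r_N$ for every $\Delta$, with constants that also depend on $\mu$. No method of imputation or discrete smoothing can then shorten an honest band by more than a constant factor in the minimax sense, even when the discrete covariates are irrelevant. For any $M$, the incomplete cases can affect only constants, because (3.4) does not use their covariates.

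Remark 2. Above the threshold $M=N^{1/(2\beta+1)}$, borrowing changes the rate. In particular, $R(0)\to0$ if and only if $MN^2\to\infty$. Honest bands for entire curves can therefore shrink even when most cells have no observed response.

Remark 3. Let $M=N^\mu$ and $\Delta=N^{-x}$, with fixed $\mu>1/(2\beta+1)$ and $x>\beta/(2\beta+1)$. As $N\to\infty$, (4.2) is of order $N^{-a(x)}$, with constants that also depend on $(\mu,x)$, where
$$a(x)=\max_{q=2,4,\dots}\min\Big\{a_q,\frac{q\beta x}{q\beta+1}\Big\},\qquad a_q=\frac{\beta(q+\mu)}{(2\beta+1)q+1}. \tag{4.3}$$
The $a_q$ decrease strictly to $\beta/(2\beta+1)$, while the second entry of the minimum increases with $q$. Hence $a(x)=a_q$ whenever
$$a_q\Big(1+\frac1{q\beta}\Big)\le x\le a_q\Big(1+\frac1{(q-2)\beta}\Big),$$
where the right endpoint is infinite for $q=2$. There are thus infinitely many intervals on which additional heterogeneity does not change the rate. The first is analogous to the free tolerance regime in testing imprecise hypotheses (Ingster, 2001; Kania et al., 2025).

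Remark 4. The limits above concern inference. By Lemma 3 and its proof, the pooled estimator with a suitable $h$ has uniform error $O_p(\Delta+r_{MN})$ over $\mathcal P(\Delta)$. This parallels the parametric multi-task rates of Duan and Wang (2023), and it can be smaller than $R(\Delta)$ by a power of $N$.

Remark 5. We do not obtain sharp constants or adapt to unknown $\beta$. The lower bound uses binary responses, as in the census application, and is not claimed for a model with a known error distribution. Optimality for cells of very unequal size is also outside our results.

## 5 An Example

Take $\beta=2$, which corresponds to the smoothness in Chen and Tang (2011). The threshold is then $M=N^{1/5}$. Their census sample has about 500 cases per post-stratum on average, so that $N^{1/5}$ is about 3.5, against $M=112$. This comparison is only indicative, because those strata are unequal and our constants are unspecified.

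Table 1 evaluates (4.3) for $M=N$. When the curves coincide, they can be estimated uniformly at the rate $(\log N)^{2/5}N^{-4/5}$. The best band with average coverage has width of order $N^{-6/11}$, and the best cellwise honest band has width of order $(\log N/N)^{2/5}$.

| Range of $x$ | Order of the optimal width | Governing term |
|---|---|---|
| $x\ge15/22$ | $N^{-6/11}$ | $\rho_2$ |
| $25/42\le x\le15/22$ | $\Delta^{4/5}$ | $d_2$ |
| $15/28\le x\le25/42$ | $N^{-10/21}$ | $\rho_4$ |
| $63/124\le x\le15/28$ | $\Delta^{8/9}$ | $d_4$ |
| $91/186\le x\le63/124$ | $N^{-14/31}$ | $\rho_6$ |
| $\vdots$ | $\vdots$ | $\vdots$ |
| $x<2/5$ | $(\log N/N)^{2/5}$ | $r_N$ |

Table 1: Optimal width under average coverage for $\beta=2$, $M=N$ and $\Delta=N^{-x}$. The breakpoints accumulate at $x=2/5$.

## Appendix: Technical Details

### Technical Assumptions

C.1 $|Y|\le1$, $P(\delta=1\mid Y,X,Z)=P(\delta=1\mid X,Z)$, and $E(Y\mid X,Z)=m_{X^u}(X^c)$.

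C.2 Each $m_u$ belongs to $\Sigma(\beta,L)$, where $\beta,L>0$ are known.

C.3 For known $N>0$ and $\kappa\ge1$, the functions (2.1) satisfy $1\le g_u\le\kappa$ and $|g_u(t)-g_u(t')|\le\kappa|t-t'|^{1/2}$.

Condition C.1 gives $E(Y\mid X,\delta=1)=m_{X^u}(X^c)$. No constant below depends on $q$. We shall twice use the elementary inequality
$$\log(e+N)\le1+Nh^{2\beta+1}/e+(2\beta+1)\log(1/h),\qquad 0<h\le1. \tag{A.1}$$

### Proof of Theorem 1

The proof uses priors with matching moments, a method developed by Lepski, Nemirovski, and Spokoiny (1999), Ingster (2001) and Cai and Low (2011). A posterior argument then bounds the area of the band, rather than only its largest width.

We treat both parts together. Let $\mathcal G$ be a set of $G$ cells over which the average of $p_u$ is always at least $1-\alpha$. Let $W$ be the mean width over these cells. In this proof, $\rho_q$ and $R$ denote (4.1) and (4.2) with $G$ in place of $M$, so that $0<R\le1$. Put
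$$\epsilon=\frac{1-\alpha}9,\qquad K=\frac4\epsilon\log\frac1\epsilon,\qquad J=\lceil4K^2R^{-1/\beta}\rceil,\qquad h=\frac1J,$$
and, for a small constant $c_0\in(0,1]$,
$$a=c_0h^\beta,\qquad s=\kappa Nha^2,\qquad \pi=Khe^{2s}.$$
Then $cR\le h^\beta\le R\le r_N$. Thus $Nh^{2\beta+1}\le\log(e+N)$, and (A.1) gives $Nh^{2\beta+1}\le C\log(1/h)$. For small $c_0$ it follows that $e^{2s}\le h^{-1/2}$, and so
$$\pi\le Kh^{1/2}\le1/2. \tag{A.2}$$

Fix a nonzero infinitely differentiable $\psi$, with support in $(0,1)$ and $0\le\psi\le1/2$. Set
$$m_u(t)=\sum_{j=1}^J\theta_{uj}\psi(Jt-j+1)\quad(u\in\mathcal G),\qquad m_u=0\quad(u\notin\mathcal G).$$
Given $(X,Z,\delta)$, let $Y\in\{-1,1\}$ have mean $m_{X^u}(X^c)$. If all $|\theta_{uj}|\le a$ and $c_0$ is small, this law belongs to $\mathcal P$. If also all $|\theta_{uj}|\le\Delta$, it belongs to $\mathcal P(\Delta)$.

Call $b=(u,j)$ a bin. Its number $k_b$ of complete cases is binomial with mean at most $\kappa Nh$. Hence
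$$E\binom{k_b}{i}\le\frac{(\kappa Nh)^i}{i!},\qquad E(1+2a^2)^{k_b}\le e^{2s}. \tag{A.3}$$
Conditionally on all $(X_i,Z_i,\delta_i)$, the observed responses in bin $b$ have likelihood
$$\mathcal L_b(\theta)=\prod_{i\in b}(1+\theta\psi_iY_i)$$
relative to independent fair signs, where $\psi_i$ is the value of the bump at $X_i^c$. Write $E^\circ$ for expectation under fair signs.

For finitely supported distributions $\nu_0,\nu_1$ on $[-a,a]$, let $Q_0,Q_1$ be the laws of the observed data when the $\theta_b$ are drawn independently from $\nu_0$ and $\nu_1$, respectively. Put $\mathcal L_{b0}=\int\mathcal L_b\,d\nu_0$ and $\mathcal L_{b1}=\int\mathcal L_b\,d\nu_1$.

**Lemma 1** *If $\nu_1$ gives mass at least $\pi/2$ to each of $\pm a$, and the total variation distance between $Q_0$ and $Q_1$ is at most $\epsilon$, then $E_{Q_0}W\ge2\epsilon a\int\psi$.*

*Proof.* For $|\theta|\le a$ and either choice of sign,
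$$E^\circ\frac{(1+\theta\psi_iY_i)^2}{1\pm a\psi_iY_i}=1+\frac{(\theta\mp a)^2\psi_i^2}{1-a^2\psi_i^2}\le1+2a^2 .$$
Since $\mathcal L_{b1}^2\le\int\mathcal L_b^2\,d\nu_1$, (A.3) gives $E_{Q_1}\{\mathcal L_{b1}/\mathcal L_b(\pm a)\}\le e^{2s}$. With $Q_1$-probability at least $1-2\epsilon$, both ratios are therefore at most $e^{2s}/\epsilon$. On that event, each of the values $\theta_b=\pm a$ has posterior probability at least $K\epsilon h/2$.

Call a bin *wide* if the area of the band over it is at least $2ah\int\psi$. Call it *exposed* if it is not wide and the event just described occurs. On an exposed bin, the band fails to contain at least one of the two bumps with coefficients $\pm a$. The $\theta_b$ are independent under the posterior. A cell with at least $J/2$ exposed bins thus has posterior coverage probability at most
$$(1-K\epsilon h/2)^{J/2}\le e^{-K\epsilon/4}=\epsilon .$$
The fraction of cells in $\mathcal G$ with fewer than $J/2$ exposed bins is at most twice the fraction of unexposed bins. If $F$ is the fraction of wide bins, averaging the coverage requirement over the prior gives
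$$9\epsilon=1-\alpha\le\epsilon+2(E_{Q_1}F+2\epsilon)\le2E_{Q_0}F+7\epsilon .$$
Hence $E_{Q_0}F\ge\epsilon$. The result follows from $W\ge2aF\int\psi$. ∎

**Lemma 2** *Let $q\ge2$ be even and $0\le\Delta<a$, with $\Delta>0$ if $q\ge4$. Put $\Lambda_2=1$ and $\Lambda_q=(2ea/\Delta)^{q-2}$ for $q\ge4$. If $\pi\Lambda_q\le1/2$, there are priors such that $\nu_0$ is supported in $[-\Delta,\Delta]$, $\nu_1$ gives mass $\pi/2$ to each of $\pm a$, and*
$$\mathrm{KL}(Q_1,Q_0)\le2K^2Gh\,e^{34s}(81s/q)^q. \tag{A.4}$$

*Proof.* Let $p=q-2$ and $t_i=i\Delta/p$ for $i=0,\dots,p$, with $t_0=0$ if $p=0$. The Lagrange polynomials $l_i$ for these nodes satisfy $\sum_i|l_i(a)|\le\Lambda_q$. This is immediate for $p=0$, and otherwise
$$\sum_i|l_i(a)|\le\sum_i\frac{(pa/\Delta)^p}{i!(p-i)!}=\frac{(2pa/\Delta)^p}{p!}\le\Lambda_q .$$
Write $\iota_x$ for the unit mass at $x$. Let $\omega$ be the average of the signed measure $\iota_a-\sum_il_i(a)\iota_{t_i}$ and its reflection about zero. Its moments of orders $0,\dots,p$ vanish by interpolation, and its odd moments vanish by symmetry. For $j\ge q$,
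$$\Big|\int x^j\,d\omega\Big|\le a^j+\Lambda_q\Delta^j\le\{1+(2e)^p\}a^j\le(2ea)^j .$$
The positive and negative parts $\omega^\pm$ have a common mass $\omega_0\le\Lambda_q$, and $\omega^-$ is supported in $[-\Delta,\Delta]$. Take
$$\nu_0=\pi\omega^-+(1-\pi\omega_0)\iota_0,\qquad \nu_1=\pi\omega^++(1-\pi\omega_0)\iota_0 .$$
The atom at zero gives $\mathcal L_{b0}\ge1/2$. Distinct products of signs are orthonormal under $E^\circ$. The conditional divergence in bin $b$ is therefore at most
$$E^\circ\frac{(\mathcal L_{b1}-\mathcal L_{b0})^2}{\mathcal L_{b0}}\le2\pi^2\sum_{j\ge q}\binom{k_b}{j}(2ea)^{2j}.$$
The variables $(X_i,Z_i,\delta_i)$ have the same law under $Q_0$ and $Q_1$, and the bins are independent given them. Summing over the $G/h$ bins and using (A.3),
$$\mathrm{KL}(Q_1,Q_0)\le2K^2Gh\,e^{4s}\sum_{j\ge q}\frac{(4e^2s)^j}{j!}.$$
Now $\sum_{j\ge q}x^j/j!\le e^x(ex/q)^q$, $4e^2<30$ and $4e^3<81$, which gives (A.4). ∎

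It remains to choose the priors. If $\Delta\ge a$, take $\nu_0=\nu_1$ uniform on $\{-a,a\}$.

Suppose that $\Delta<a$. Let $q\ge2$ be the smallest even integer with $h^{\beta+1/q}>\Delta$. For every even $k\ge q$ we have $d_k<h^\beta\le R$, and hence $h^\beta\le\rho_k$. With $\eta=\kappa c_0^2$ and $H=\log\{1/(Gh)\}$, this says that
$$s\le\eta k\,e^{H/k}\qquad\text{for all even }k\ge q. \tag{A.5}$$

*Case $H\le q$.* Here $s\le e\eta q$. If $q=2$, the condition $\pi\Lambda_q\le1/2$ is (A.2). If $q\ge4$, minimality of $q$ gives $\Delta\ge h^{\beta+1/(q-2)}$. Together with $q\le2(q-2)$, this yields
$$\pi\Lambda_q\le K(2ec_0e^{4e\eta})^{q-2}\le1/2$$
for small $c_0$. By (A.4) and (A.5),
$$\mathrm{KL}(Q_1,Q_0)\le2K^2(81\eta\,e^{34e\eta})^q .$$

*Case $H>q$.* Apply (A.5) with an even $k\in[H,H+2)$ to get $s\le2e\eta H$. Use Lemma 2 with $2$ in place of $q$, as (A.2) permits. If $68e\eta\le1/2$, then
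$$\mathrm{KL}(Q_1,Q_0)\le2K^2e^{-H/2}(81e\eta H)^2\le C\eta^2 .$$

In both cases a small $c_0$, depending only on $(\alpha,\beta,L,\kappa)$, makes the divergence at most $2\epsilon^2$. Pinsker's inequality and Lemma 1 give $E_{Q_0}W\ge cR$, and $Q_0$ is a mixture over laws in $\mathcal P(\Delta)$. Taking $G=M$ proves (a).

For (b), take $\Delta=0$ and $\mathcal G=\{u\}$. Then $\nu_0=\iota_0$, so $Q_0$ is the same law for every $u$. The calculation in the proof of Corollary 1, with $M=1$, gives $R\asymp r_N$. Averaging over $u$ completes the proof. ∎

### Proof of Theorem 2

For a set $\mathcal G$ of $G$ cells, put $\bar g=G^{-1}\sum_{u\in\mathcal G}g_u$ and
$$\Gamma_I=\frac1h\int\phi_I\phi_I^T\bar g,\qquad v_I=\frac1{Gh}\sum_{u\in\mathcal G}\int\phi_Im_ug_u,\qquad\gamma_I=\Gamma_I^{-1}v_I .$$
The eigenvalues of $\Gamma_I$ are at least one, and Bessel's inequality gives $|v_I|\le\kappa$. Thus $|\gamma_I|\le\kappa$.

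**Lemma 3** *(a) If $f\in\Sigma(\beta,L)$, $p$ is a polynomial of degree at most $\ell$, and $1\le g\le\kappa$, then*
$$\sup_I|f-p|\le C\Big\{h^\beta+\Big|h^{-1}\int(f-p)\phi_Ig\Big|\Big\}.$$

*(b) For all $x>0$, $P(|\hat\gamma_I-\gamma_I|>x)\le C\exp(-cGNhx^2)$.*

*(c) If $\mathcal G$ contains all cells and $P\in\mathcal P(\Delta)$, then for every $u$,*
$$\Big|h^{-1}\int(m_u-\gamma_I^T\phi_I)\phi_Ig_u\Big|\le C(\Delta+h^{\beta+1/2}).$$

*Proof.* (a) Taylor's theorem gives $f-p=\gamma^T\phi_I+O(h^\beta)$ on $I$ for some $\gamma$. The matrix $h^{-1}\int\phi_I\phi_I^Tg$ has eigenvalues at least one, so $|\gamma|\le|h^{-1}\int(f-p)\phi_Ig|+Ch^\beta$.

(b) Multiply the sum in (3.1) by $n/(n_0GNh)$ and write it as $\hat v_I-\hat\Gamma_I\gamma$. Then $\hat v_I$ and $\hat\Gamma_I$ are unbiased for $v_I$ and $\Gamma_I$. Put $\xi=\kappa\|\hat\Gamma_I-\Gamma_I\|+|\hat v_I-v_I|$. By the minimizing property,
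$$|\hat\gamma_I-\gamma_I|\le|\Gamma_I\hat\gamma_I-v_I|\le|\hat\Gamma_I\gamma_I-\hat v_I|+\xi\le2\xi .$$
Each entry of $\hat v_I$ and $\hat\Gamma_I$ is an average of $n_0$ independent terms whose absolute values and second moments are at most $Cn/(GNh)$. Bernstein's inequality proves the claim for $x\le2\kappa$. For larger $x$ the probability is zero.

(c) Let $f_0=m_u-\gamma_I^T\phi_I$. The equation $\Gamma_I\gamma_I=v_I$ gives
$$\Big|h^{-1}\int f_0\phi_I\bar g\Big|=\Big|\frac1{Mh}\sum_v\int(m_u-m_v)\phi_Ig_v\Big|\le\kappa\Delta .$$
By (a), $\sup_I|f_0|\le C(h^\beta+\Delta)$. With $\lambda=g_u(t_I)/\bar g(t_I)\le\kappa$, condition C.3 gives $|g_u-\lambda\bar g|\le Ch^{1/2}$ on $I$. The quantity in (c) is therefore at most $\kappa^2\Delta+Ch^{1/2}(h^\beta+\Delta)$. ∎

The next lemma is the main tool. Its first part is a small-ball inequality in the spirit of Carbery and Wright (2001). It requires only two moments and allows dependence between coordinates.

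**Lemma 4** *Let $q\ge2$ be even and $\tau>0$. Let $\hat\theta_1,\dots,\hat\theta_q$ be independent random vectors in $\mathbb R^D$ with common mean $\theta$ and covariance matrices bounded by $\tau^2\mathrm{Id}$. Define $S$ by (3.3). Then*

*(a) $P(S\le x\|\theta\|_q)\le(7\sqrt x)^q$ for all $x>0$;*

*(b) $E(S-2\|\theta\|_q)_+\le4\tau D^{1/(2q)}$.*

*Proof.* Write $\vartheta=\|\theta\|_q$.

(a) Since $S>0$, we may assume $\vartheta>0$. Introduce independent standard normal variables $V_{kb}$, independent of the $\hat\theta_k$, and set
$$T_j=\sum_b\theta_b^{q-j}\prod_{k\le j}(\hat\theta_{kb}+\tau V_{kb}),\qquad j=0,\dots,q .$$
Then $T_0=\vartheta^q$. Condition on the variables with $k<j$, and suppose that $T_{j-1}\ne0$. Now $T_j$ is a nonzero linear form in $\hat\theta_j+\tau V_j$ with mean $T_{j-1}$. Hence
$$T_j/T_{j-1}=1+\xi+\sigma V$$
for some $\sigma>0$, where $E\xi=0$, $E\xi^2\le\sigma^2$, and $V$ is standard normal and independent of $\xi$. For $z\le1/2$, the bound on the normal density and Chebyshev's inequality give
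$$P(|1+\xi+\sigma V|\le z)\le\min(z/\sigma,8\sigma^2)\le(z/\sigma)^{2/3}(8\sigma^2)^{1/3}=2z^{2/3}.$$
The final bound is trivial for $z>1/2$. Thus $T_j\neq0$ almost surely, and the conditional expectation of $|T_{j-1}/T_j|^{1/2}$ is at most $1+\int_1^\infty2y^{-4/3}dy=7$. Iterating gives $E|T_0/T_q|^{1/2}\le7^q$.

Averaging over the normal variables alone,
$$E_VT_q^2=\sum_{b\ne b'}\prod_k\hat\theta_{kb}\hat\theta_{kb'}+\sum_b\prod_k(\hat\theta_{kb}^2+\tau^2)\le S^{2q}.$$
Jensen's inequality gives $E_V|T_q|^{-1/2}\ge S^{-q/2}$. Therefore $E(\vartheta/S)^{q/2}\le7^q$, and (a) follows from Markov's inequality.

(b) Put $\zeta=\tau D^{1/(2q)}$ and $y=(\vartheta^2+2\zeta^2)^{1/2}$. Hölder's inequality and $\|\theta\|_{2q}\le\vartheta$ give $\sum_b\theta_b^{2(q-j)}\le\vartheta^{2(q-j)}D^{j/q}$. By binomial expansion,
$$\Psi:=\sum_b\{(\theta_b^2+2\tau^2)^q-\theta_b^{2q}\}\le y^{2q}-\vartheta^{2q}\le2q\zeta^2y^{2q-2}.$$
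Let $T=\sum_b\prod_k\hat\theta_{kb}$, so that $ET=\vartheta^q$. Its second moment is the sum of the entries of the entrywise product of the matrices $E\hat\theta_k\hat\theta_k^T$. By the Schur product theorem, this sum can only increase when each factor is replaced by $\theta\theta^T+\tau^2\mathrm{Id}$. Hence $\operatorname{var}(T)\le\Psi$. Also,
$$U=\sum_b\Big[\prod_k\{\theta_b^2+(\hat\theta_{kb}-\theta_b)^2+\tau^2\}-\theta_b^{2q}\Big]$$
is nonnegative, and $EU\le\Psi$. We have
$$S^{2q}\le2\vartheta^{2q}+2(T-ET)^2+2^q(\vartheta^{2q}+U)\le(2y)^{2q}(1+\Omega),$$
where $\Omega=2^{-q}y^{-2q}\{(T-ET)^2+U\}$ satisfies $E\Omega\le q\zeta^2/y^2$. Thus $S\le2y\{1+\Omega/(2q)\}$, and
$$E(S-2\vartheta)_+\le2(y-\vartheta)+\zeta^2/y\le4\zeta .\qquad∎$$

Given the first $n_0$ observations, the vectors (3.2) are independent. Their common mean $\theta$ does not depend on $q$, and has subvectors
$$\theta_{u,I}=h^{-1}\int(m_u-\hat m_h)\phi_Ig_u .$$
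An observation contributes to only one subvector, and $|Y_i-\hat m_h(X_i^c)|\le1+\kappa\Phi$. By orthonormality, the variance in any unit direction is at most $n\kappa(1+\kappa\Phi)^2/(n_qNh)$. This is at most $\tau^2$ because $n_q\ge n/(4q)$. Lemma 4 therefore applies conditionally.

*Coverage.* Fix any $A_0>0$. For $\mathcal G=\{u\}$, Lemma 3(a) gives $\sup_I|m_u-\gamma_I^T\phi_I|\le Ch^\beta$. By Lemma 3(b), a union bound and $|\hat\gamma_I-\gamma_I|\le2\kappa$, with probability at least $1-\alpha/3$,
$$\|\hat m_{h_*,u}-m_u\|_\infty\le Ch_*^\beta+C\min\Big[1,\Big\{\frac{\log(e/h_*)}{Nh_*}\Big\}^{1/2}\Big]\le Cr_N .$$
For large $A$, the single-cell band thus misses each curve with probability at most $\alpha/3$. This proves the last assertion of the theorem.

Call a dyadic $h\le1/2$ *bad* if $\|m_u-\hat m_h\|_\infty>Ah^\beta$ in more than $\alpha M/3$ cells. This property depends only on the first $n_0$ observations, on which we condition. By Lemma 3(a), for large $A$ each such cell contributes a coordinate of $\theta$ with absolute value at least $cAh^\beta$. For a bad $h$, therefore,
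$$M^{-1/q}\|\theta\|_q\ge(\alpha/3)^{1/2}cAh^\beta\qquad\text{for all even }q .$$
By Lemma 4(a), a given bad $h$ is accepted with probability at most $\sum_{q\ge2}(CA_0/A)^{q/2}$. This is at most $\alpha/3$ for large $A$.

If $\hat h$ is bad, then the largest bad value was accepted. Hence $P(\hat h\text{ is bad})\le\alpha/3$. The pooled band is used only if $\hat h\le1/2$, and when $\hat h$ is not bad it misses at most a fraction $\alpha/3$ of the curves. Adding the contribution of the single-cell band, the expected fraction of missed curves is at most $\alpha$. This is (2.2).

*Width.* Let $P\in\mathcal P(\Delta)$, and define $h_q$ by $h_q^\beta=\max(\rho_q,d_q)$. Since $|\hat B|=2A\min(\hat h^\beta,r_N)$, it suffices to prove that
$$E\min(\hat h^\beta,r_N)\le Ch_q^\beta\qquad\text{for every even }q. \tag{A.6}$$
This is trivial if $h_q^\beta\ge1/2$. Otherwise $\Delta<1$ and $q<NM^{1/q}/2\le n/2$, so $q$ is among the orders used by the procedure. Put
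$$z_q(h)=\{q/(Nh)\}^{1/2}(Mh)^{-1/(2q)}.$$
This function is decreasing, and $z_q(h)=h^\beta$ exactly when $h^\beta=\rho_q$. For $h\ge h_q$,
$$h^{-1/q}\Delta\le h^\beta,\qquad z_q(h)\le(h_q/h)^{1/2}h_q^\beta. \tag{A.7}$$

*Case 1: $M^{q-1}h_q\ge1$.* Let $h\in[h_q,1/2]$ be dyadic. Lemma 3(c) gives
$$|\theta_{u,I}|\le C(\Delta+h^{\beta+1/2}+|\hat\gamma_I-\gamma_I|).$$
By (A.7) and $q\ge2$,
$$M^{-1/q}\|\theta\|_q\le C_1h^\beta+\Xi,\qquad\Xi=C\Big(\sum_I|\hat\gamma_I-\gamma_I|^q\Big)^{1/q},$$
where $C_1$ depends only on $(\beta,L,\kappa)$. Integrating the tail bound in Lemma 3(b) gives
$$E\Xi\le Ch^{-1/q}\{q/(MNh)\}^{1/2}=C(M^{q-1}h)^{-1/(2q)}z_q(h)\le Cz_q(h).$$
Choose $A_0=2C_1+1$, and then choose $A$ as in the coverage argument. Rejection of $h$ implies
$$M^{-1/q}(S_{h,q}-2\|\theta\|_q)_++2\Xi>h^\beta .$$
Since $M^{-1/q}\tau D^{1/(2q)}\le Cz_q(h)$, Lemma 4(b) and Markov's inequality give $h^\beta P(h\text{ is rejected})\le Cz_q(h)$. The value $\hat h/2$ is always rejected. Summing over dyadic $h$ and using (A.7),
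$$E\hat h^\beta\le(2h_q)^\beta+\sum_{h_q\le h\le1/2}(2h)^\beta P(h\text{ is rejected})\le Ch_q^\beta .$$

*Case 2: $M^{q-1}h_q<1$ and $q\ge4$.* Here $Mh_q\le h_q^{2/3}$, so
$$Nh_q^{2\beta+1}\ge q(Mh_q)^{-1/q}\ge q+\tfrac23\log(1/h_q).$$
By (A.1), $\log(e+N)\le CNh_q^{2\beta+1}$. Thus $r_N\le Ch_q^\beta$, which gives (A.6).

*Case 3: $q=2$ and $Mh_2<1$.* Here $z_4(h_2)\le\sqrt2\,z_2(h_2)\le\sqrt2\,h_2^\beta$. Since $z_4$ is decreasing, $\rho_4\le\sqrt2\,h_2^\beta$. Also $d_4\le d_2$. Hence $h_4^\beta\le\sqrt2\,h_2^\beta$, and (A.6) follows from the result already proved for $q=4$. ∎

### Proof of Corollary 1

By Theorems 1 and 2, it remains only to evaluate $R(0)$. Put $b=2\beta+1$ and $\chi=M/N^{1/b}$. Uniformly in $q$,
$$\rho_q=N^{-\beta/b}q^{\beta q/(bq+1)}\chi^{-\beta/(bq+1)}\asymp(q/N)^{\beta/b}\chi^{-\beta/(bq+1)}.$$
If $\chi\ge1$, the last expression increases with $q$. Thus $\inf_q\rho_q\asymp\rho_2\asymp(MN^2)^{-\beta/(4\beta+3)}$. Since $\rho_2\le CN^{-\beta/b}$, we have $\min(r_N,\rho_2)\asymp\min(1,\rho_2)$.

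If $\chi\le1$, put $H=\log(1/\chi)$. Then
$$\rho_q^{b/\beta}\asymp N^{-1}q\exp\{H/(q+1/b)\}.$$
The right side is at least $(2+H/2)/N$ for every $q$, and at most $C(1+H)/N$ for an even $q\in[H+2,H+4)$. Finally, $1+H\asymp\log(eN/M^b)$. Since $N\ge1$ in this case, the resulting rate is at most $Cr_N$. ∎
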